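# Escaping from the Optimum: A Sharp Local Stability Threshold for Neural Frank-Wolfe Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Frank-Wolfe policy optimization (NFWPO) handles action constraints by regressing a policy onto state-wise Frank-Wolfe reference actions. Its tabular counterpart is known to converge, and we determine how far local convergence survives the regression step. We consider finite state spaces, an exact critic, full-batch updates, a full-rank policy Jacobian, and a nondegenerate optimal policy in the interior of the feasible set. Let $\kappa_\pi$ and $\kappa_Q$ bound the condition numbers of the policy's Gram matrix and the critic's Hessians. Let $\rho$ be the ratio of the inner and outer radii of the joint feasible set about the optimum. We prove that NFWPO with small steps is locally stable if
$$\frac{4\kappa_\pi}{(1+\kappa_\pi)^2}+\frac{4\kappa_Q}{(1+\kappa_Q)^2}+\rho^2>1 .$$
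For every triple whose sum is below one, we construct an unstable instance with one state and a quadratic reward. We also show that the loss can be almost total. For every full-rank linear policy with two outputs whose Gram matrix is not a multiple of the identity, there is a strongly concave problem on a rectangle with optimal reward one on which small-step NFWPO, started near the optimum, has long-run average reward as close to zero as desired.

## 1 Introduction

In action-constrained reinforcement learning (RL), every executed action must belong to a prescribed feasible set. A common solution is to train through a projection layer (Pham et al., 2018). Lin et al. (2021) observed that this layer can annihilate the policy gradient, and they proposed an alternative in two steps. A Frank-Wolfe step first produces a feasible reference action at each state. One gradient step on a squared loss then moves the policy toward these references.

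Lin et al. support this algorithm, NFWPO, with two results. Their tabular algorithm improves the policy monotonically and drives the Frank-Wolfe gap to zero. Without constraints, where the reference is taken to be a gradient step, the regression update equals that of DDPG (Lillicrap et al., 2016). One might therefore expect NFWPO to converge when the policy class is fully expressive, the critic is exact, and the constraints are inactive at the optimum.

A toy example shows the difficulty. Take one state, the feasible set $[-1,1]^2$, the policy $(\theta_1-2\theta_2,\theta_2)$, and the reward $-\frac12(a_1^2+8a_1a_2+17a_2^2)$, which is maximized at zero. At the action $t(3,-1)$, with $t>0$ small, the gradient is $t(1,5)$. Frank-Wolfe therefore selects the vertex $(1,1)$, and moving toward it would improve the reward. The regression step, however, multiplies this direction by the policy's Gram matrix:
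$$\begin{pmatrix}5&-2\\-2&1\end{pmatrix}\begin{pmatrix}1\\1\end{pmatrix}=\begin{pmatrix}3\\-1\end{pmatrix}.$$
To leading order, the action moves directly away from the optimum. The critic, the feasible set, and the parameterization each turn the direction by less than a right angle, but together they reverse it.

**Our Contributions.** We determine how much combined distortion NFWPO tolerates near a nondegenerate interior optimum, given an exact critic and full-batch updates.

- We prove local stability when the sum in the abstract exceeds one. The result covers finite MDPs, nonsmooth convex feasible sets, and smooth nonlinear policies whose Gram matrices stay within fixed spectral bounds.
- We show that the threshold is sharp. Every triple with sum below one has an instance on which runs started arbitrarily near the optimum are expelled. For every small constant step, some run circles the optimum forever without touching a constraint. DDPG converges locally on the same instance.
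- We show that no positive fraction of the optimal reward can be guaranteed, even for a linear policy arbitrarily close to the tabular one.

## 2 Preliminaries

Consider a discounted MDP with finite state space $\mathcal S$, reward $r\in[0,1]$, transition probabilities $p$, discount factor $\gamma\in(0,1)$, and compact convex feasible sets $\mathcal C(s)\subset\mathbb R^N$. We identify a feasible deterministic policy with a point $a$ of $\mathcal C:=\prod_s\mathcal C(s)$. Its value functions are $V^a$ and $Q^a$, and the optimal ones are $V^\star$ and $Q^\star$. The exact critic supplies the vector
$$G(a):=\big(\nabla_b Q^a(s,b)\big|_{b=a_s}\big)_{s\in\mathcal S}.$$

**Notations.** Vector norms are Euclidean, matrix norms are spectral, and $B(a,R)$ is a closed ball. We write $\Pi$ for the projection onto $\mathcal C$. For $\kappa\ge1$, let
$$q(\kappa):=\frac{4\kappa}{(1+\kappa)^2}\in(0,1].$$

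### 2.1 Neural Frank-Wolfe Policy Optimization

Let $z(\theta)$ stack the pre-projection outputs of the policy at all states, and write $z_k=z(\theta_k)$. Fix a Frank-Wolfe rate $\alpha\in(0,1]$ and actor rates $\beta_k>0$. With all states in the batch, the update of Lin et al. (2021) is
$$a_k=\Pi z_k,\qquad c_k\in\arg\max_{c\in\mathcal C}\langle c,G(a_k)\rangle,$$
$$\theta_{k+1}=\theta_k-2\beta_k\,Dz(\theta_k)^\top\big(z_k-a_k-\alpha(c_k-a_k)\big).\tag{1}$$
The projection and the maximization both split over states.

Define the effective step $\eta_k:=2\alpha\beta_k$, its supremum $\bar\eta$, and the elapsed time $t_k:=\sum_{j<k}\eta_j$. A *run* is a sequence satisfying (1), with arbitrary tie-breaking and $t_k\to\infty$.

### 2.2 The Gram Matrix

The Gram matrix of the policy is $K(\theta):=Dz(\theta)Dz(\theta)^\top$. It is the identity for a tabular policy. For a linear policy it is constant, and whenever $z_k\in\mathcal C$, the update becomes
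$$z_{k+1}=z_k+\eta_kK(c_k-z_k).\tag{2}$$
For a policy with Lipschitz Jacobian, (2) holds with $K=K(\theta_k)$ up to an error $O(\eta_k^2)$.

## 3 A Stability Threshold for NFWPO

**Regularity Assumptions:**

**(A1)** The functions $r$ and $p$ are continuously differentiable in the action. There is an optimal policy $a^\star$ such that each $Q^\star(s,\cdot)$ is twice differentiable at $a^\star_s$, with Hessian $-A_s\prec0$. Each $A_s$ has condition number at most $\kappa_Q$.

**(A2)** On a convex parameter set $\Omega$, the Jacobian $Dz$ is Lipschitz and the spectrum of $K(\theta)$ lies in $[\ell,\kappa_\pi\ell]$ for a fixed $\ell>0$. We consider runs that remain in $\Omega$. For a full-rank linear policy, $\Omega$ is the whole space.

**(A3)** For some $R>0$ and $\rho\in(0,1]$, we have $B(a^\star,\rho R)\subseteq\mathcal C\subseteq B(a^\star,R)$.

We write $\rho_s$ and $R_s$ for constants satisfying the same inclusions for $\mathcal C(s)$ about $a_s^\star$. Set
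$$\Theta:=q(\kappa_\pi)+q(\kappa_Q)+\rho^2 .$$

**Definition 1.** NFWPO is *locally stable* if there are $\delta,M>0$ such that every run with $e_0:=\max\{\|z_0-a^\star\|,\bar\eta\}\le\delta$ satisfies:

1. $\|z_k-a^\star\|\le Me_0$ for all $k$;
2. $\|z_k-a^\star\|\le M\bar\eta$ whenever $t_k\ge Me_0$;
3. $z_k\to a^\star$ if $\eta_k\to0$.

**Proposition 1.** *Under (A1)–(A3), NFWPO is locally stable if $\Theta>1$. It is also locally stable, for every $\kappa_\pi$, if $q(\kappa_Q)+\rho_s^2>1$ at every state.*

The proof is in Appendix A. Magnifying a neighborhood of the optimum turns NFWPO into a differential inclusion. We construct a Lyapunov function for this inclusion from the squared support function of the feasible set and two quadratic forms. The forms are chosen so that a cross term cancels, and the remainder is negative when $\Theta>1$.

**Remark 1.** The second condition does not depend on the number of states. It always holds for scalar actions, since one can then take $\kappa_Q=1$. Under (A1)–(A3), instability therefore requires at least two action coordinates.

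**Remark 2.** DDPG has no such threshold. Put $x=a^\star-z$ and $A=\operatorname{diag}(A_s)$. By Lemma 1 in Appendix A, the update $\theta^+=\theta+\eta Dz(\theta)^\top G(z)$ gives
$$x^+=x-\eta K(\theta)Ax+\eta\,o(\|x\|).$$
For small $x$ and $\eta$, this decreases $x^\top Ax$ by at least $\eta\ell\|Ax\|^2$. Hence DDPG with a small constant step converges locally at a linear rate for all $\kappa_\pi,\kappa_Q,\rho$.

## 4 Examples of Instability

Both constructions have one state and a linear policy. The critic gradient is then the reward gradient, and sampling mini-batches of states introduces no noise.

### 4.1 The Threshold Is Sharp

**Proposition 2.** *Let $\kappa_\pi,\kappa_Q\ge1$ and $\rho\in(0,1]$ satisfy $\Theta<1$. There are a one-state MDP with $N=4$ and a strongly concave quadratic reward, a linear policy, and $\delta>0$ such that (A1)–(A3) hold and:*

1. *There is a nonempty open cone with apex $a^\star$ such that every run starting in it reaches distance at least $\delta$ from $a^\star$, whatever its step sizes.*
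2. *For every sufficiently small constant step, some run stays in the interior of $\mathcal C$, at distance at least $\delta$ from $a^\star$, forever.*

The proof is in Appendix B. The feasible set is the convex hull of a ball and a larger disk. The Frank-Wolfe point travels around the rim of the disk, and the policy spirals outward.

**Corollary 1.** *Fix $\kappa_\pi$ and $\kappa_Q$. NFWPO is locally stable on all instances that satisfy (A1)–(A3) for some $\rho>0$ if and only if $q(\kappa_\pi)+q(\kappa_Q)\ge1$. For $\kappa_\pi=\kappa_Q=\kappa$, this means $\kappa\le3+2\sqrt2\approx5.83$.*

*Proof.* If the inequality holds, then $\Theta>1$ for every $\rho>0$, and Proposition 1 applies. Otherwise $\Theta<1$ for small $\rho$, and Proposition 2 applies. Finally, $q(\kappa)\ge1/2$ is equivalent to $\kappa^2-6\kappa+1\le0$. ∎

**Remark 3.** Together with Remark 2, Proposition 2 shows that the correspondence between NFWPO and DDPG does not extend from absent constraints to inactive ones.

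### 4.2 Almost All of the Reward Can Be Lost

The distance $\delta$ in Proposition 2 may be small. If the critic and the feasible set are allowed to be ill-conditioned, an arbitrarily small departure from the tabular policy can cost nearly the whole reward.

**Proposition 3.** *Let $z(\theta)=\Phi\theta\in\mathbb R^2$, where $K=\Phi\Phi^\top$ is positive definite and is not a multiple of the identity. Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. There is a one-state MDP with the following properties.*

1. *The feasible set is a rectangle centered at zero. The reward $r:\mathcal C\to[0,1]$ is a strongly concave quadratic with $r(0)=1$.*
2. *Every run with $z_0$ sufficiently close to zero and $\bar\eta$ sufficiently small, in which the linear subproblem returns vertices, satisfies*
$$\limsup_{n\to\infty}\frac{\sum_{k<n}\eta_k\,r(a_k)}{\sum_{k<n}\eta_k}\le\varepsilon .$$

For a constant step, this is the ordinary average reward. The proof is in Appendix C. The rectangle is thin, and the reward is almost zero on its long sides. Motion toward a distant vertex leaks through $K$ into the short coordinate and holds the executed action against a long side. When the action is finally released, the vertex changes and the same thing happens on the opposite side.

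## 5 Related Work

The first line of related work concerns action-constrained RL. Lin et al. (2021) introduced NFWPO, building on Frank and Wolfe (1956), and proved convergence of the tabular algorithm. Later work includes an empirical benchmark (Kasaura et al., 2023) and alternatives based on normalizing flows (Brahmanage et al., 2023) or acceptance-rejection sampling (Hung et al., 2025). We know of no earlier stability criterion or instability theorem for NFWPO with a non-tabular policy.

The second line concerns other failures of approximate updates. Baird (1995) showed that value learning can diverge under function approximation. Karimireddy et al. (2019) gave convex counterexamples for sign-based gradient methods, using noise or nonsmoothness. Li et al. (2026) study obstacles to extending state-wise mirror descent to parametric policies, and Zhang and Zhang (2026) study instability caused by the step schedule when fitting rebuilt targets. In our examples the objective is a strongly concave quadratic, gradients are exact, every action is representable, and failure persists for arbitrarily small steps.

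The third line supplies our tools. The number $\sqrt{q(\kappa)}$ is the Kantorovich bound on the cosine of the angle through which a positive definite matrix turns a vector. The two-term inequality in Corollary 1 is the angle condition of Gustafson (1968) for a product of two such matrices to have a positive semidefinite symmetric part. Products of three can have eigenvalues with negative real part (Ballantine, 1968), which is the mechanism behind our examples. Our Lyapunov function follows the Lur'e–Popov approach of adding a potential of the nonlinearity to a quadratic form (Khalil, 2002). Passing between iterations and differential inclusions is also standard (Benaïm et al., 2005). Our contributions are the three-term criterion for arbitrary convex sets, its sharpness, and the example of almost total loss.

## 6 Conclusion

Near a nondegenerate interior optimum, the worst-case stability of NFWPO changes at $\Theta=1$. Below this threshold, an exact critic, a fully expressive policy, and small learning rates do not ensure convergence.

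Our positive result is local and does not cover optima on the boundary or sampled mini-batches. Sharpness is over all instances with the given three parameters, so a better criterion may hold for a prescribed shape of feasible set or number of states. We do not settle the case $\Theta=1$.

## Appendix A: Proof of Proposition 1

Write $x_k=a^\star-z_k$, $A=\operatorname{diag}(A_s)$, and $\mathcal D=\mathcal C-a^\star$. Let $h(g)=\max_{v\in\mathcal D}\langle v,g\rangle$, and let $\partial h(g)$ be the set of maximizers.

### A.1 The Limiting Dynamics

**Lemma 1.** *Under (A1) and (A3), $G(a)=A(a^\star-a)+o(\|a-a^\star\|)$.*

*Proof.* The interior point $a_s^\star$ maximizes $Q^\star(s,\cdot)$, so the gradient vanishes there. Let $P^a$ be the transition matrix of $a$. The Bellman equations give
$$V^\star-V^a=(I-\gamma P^a)^{-1}\big(Q^\star(s,a_s^\star)-Q^\star(s,a_s)\big)_s=O(\|a-a^\star\|^2).$$
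Therefore
$$G(a)_s-\nabla Q^\star(s,a_s)=\gamma\sum_{s'}\nabla p(s'|s,a_s)\big(V^a(s')-V^\star(s')\big)=O(\|a-a^\star\|^2).$$
Expanding $\nabla Q^\star(s,\cdot)$ at $a_s^\star$ proves the claim. ∎

**Lemma 2.** *Assume either condition of Proposition 1. There are $M_0,T>0$ such that, for every symmetric $K$ with spectrum in $[\ell,\kappa_\pi\ell]$, every Lipschitz solution on $[0,T]$ of*
$$\dot x=-Kv,\qquad v\in\partial h(Ax)\quad\text{a.e.},\qquad\|x(0)\|\le1,\tag{3}$$
*satisfies $\|x(t)\|\le M_0$ and $x(T)=0$.*

*Proof.* **Normalization.** Both conditions are strict, so we may enlarge $\kappa_Q$ slightly and assume $\kappa_Q>1$. Put
$$\tau=\frac{\kappa_Q-1}{\kappa_Q+1},\qquad m=1-\tau^2=q(\kappa_Q),\qquad\sigma=\sqrt{q(\kappa_\pi)}.$$
Because $\mathcal D$ is a product, multiplying a block $A_s$ by a positive scalar leaves $\partial h(Ax)$ unchanged. We may thus assume that the spectrum of $A$ lies in $[1-\tau,1+\tau]$. Rescaling $\mathcal D$ or $K$ only rescales time in (3). So we also assume that $R=1$ and that the spectrum of $K$ lies in $[\kappa_\pi^{-1/2},\kappa_\pi^{1/2}]$.

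Checking eigenvalues, and using $2/\sigma=\kappa_\pi^{1/2}+\kappa_\pi^{-1/2}$, gives
$$\|I-A\|\le\tau,\qquad\|(A-mI)x\|\le\tau\|Ax\|,\tag{4}$$
$$K\succeq\tfrac\sigma2(I+K^2),\qquad \tfrac1\sigma K^{-1}\succeq\tfrac12I.\tag{5}$$

It suffices to find a locally Lipschitz function $W$, bounded above and below by positive multiples of $\|x\|^2$, with $\dot W\le-c\|x\|$ at almost every time when $x\ne0$. All constants must be uniform in $K$. Then $\sqrt W$ decreases at a uniform positive rate whenever it is nonzero, which gives both conclusions.

**The Lyapunov function when $\Theta>1$.** Define
$$W(x)=h(Ax)^2+\frac{\rho^2m}{\sigma}\,x^\top K^{-1}x+\frac{\rho^2}{\tau^2}\,x^\top(A-mI)(I-A)x .$$
Clearly $W=O(\|x\|^2)$. By (5) and $h(g)\ge\rho\|g\|$, we have $W(x)\ge\rho^2x^\top f(A)x$, where
$$f(u)=u^2+\frac m2+\frac{(u-m)(1-u)}{\tau^2}.$$
This quadratic is concave because $\tau<1$, and $f(1\pm\tau)=(1\pm\tau)^2/2$. Hence
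$$W(x)\ge\tfrac12\rho^2(1-\tau)^2\|x\|^2 .$$

**Its derivative.** Consider a time $t$ at which $x\neq0$, (3) holds, and $h(Ax(\cdot))$ is differentiable. The nonnegative function $t'\mapsto h(Ax(t'))-\langle v(t),Ax(t')\rangle$ vanishes at $t$, so its derivative there is zero. Abbreviate
$$h=h(Ax),\qquad w=Kv,\qquad y=(A-mI)x/h.$$
We obtain $\dot h=-\langle v,Aw\rangle$. Since $\langle v,Ax\rangle=h$, we also have $m\langle x,v\rangle=h(1-\langle y,v\rangle)$. Differentiating the three terms of $W$ now gives
$$\frac{\dot W}{2h}=-\langle v,w\rangle+\Big\langle v-\frac{\rho^2}{\tau^2}y,\,(I-A)w\Big\rangle-\frac{\rho^2}{\sigma}\big(1-\langle y,v\rangle\big).$$

By (5), the first term is at most $-\frac\sigma2(\|v\|^2+\|w\|^2)$. By (4) and Young's inequality, the second is at most
$$\frac{\tau^2}{2\sigma}\Big\|v-\frac{\rho^2}{\tau^2}y\Big\|^2+\frac\sigma2\|w\|^2 .$$
After substitution, the terms in $\|w\|^2$ cancel, and so do the terms in $\langle y,v\rangle$. Thus
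$$\frac{\sigma\dot W}{h}\le(\tau^2-\sigma^2)\|v\|^2+\frac{\rho^4}{\tau^2}\|y\|^2-2\rho^2 .$$
We have $\|v\|\le1$, and (4) gives $\|y\|\le\tau/\rho$. Since $\Theta-1=\sigma^2+\rho^2-\tau^2$,
$$\frac{\sigma\dot W}{h}\le\max\{\tau^2-\sigma^2,0\}-\rho^2=-\min\{\Theta-1,\rho^2\}<0 .$$
Finally, $h\ge\rho(1-\tau)\|x\|$, which gives the required decrease.

**The state-wise condition.** This condition says that $\rho_s>\tau$ for all $s$. Applying (4) to each block gives
$$m\langle x_s,v_s\rangle\ge\langle A_sx_s,v_s\rangle-\tau\|A_sx_s\|\|v_s\|\ge(\rho_s-\tau)R_s\|A_sx_s\|.$$
Hence $W=x^\top K^{-1}x$, whose derivative is $-2\langle x,v\rangle$, has the required properties. ∎

### A.2 From the Limiting Dynamics to NFWPO

**Lemma 3.** *Assume either condition of Proposition 1. There is $\delta_0\in(0,1)$ with the following property. Let $0<\lambda\le\delta_0$, and take a run with $\|x_0\|\le\lambda$ and $\bar\eta\le\delta_0\lambda$. If $n$ is the first index with $t_n\ge T\lambda$, then*
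$$\max_{k\le n}\|x_k\|\le(M_0+1)\lambda,\qquad\|x_n\|\le\lambda/2 .$$

*Proof.* Otherwise there is a sequence of violating runs with $\lambda\to0$ and $\bar\eta/\lambda\to0$.

While $z_k\in\mathcal C$, one step changes $\theta_k$ and $x_k$ by $O(\eta_k)$. Since $a^\star$ is interior and $t_n=O(\lambda)$, induction shows that for small $\lambda$ and all $k\le n$,
$$z_k\in\mathcal C,\qquad x_k=O(\lambda),\qquad\theta_k-\theta_0=O(\lambda).$$
Put $v_k=c_k-a^\star$ and $g_k=G(z_k)/\lambda$. By (1), (A2), and Lemma 1, uniformly for $k<n$,
$$x_{k+1}-x_k=-\eta_k\big(K(\theta_0)v_k+O(\lambda)\big),\qquad v_k\in\partial h(g_k),\qquad g_k=Ax_k/\lambda+o(1).$$

Interpolate $x_k/\lambda$ linearly at the times $t_k/\lambda$, and extend $v_k$ and $g_k$ as step functions. The interpolations are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly on $[0,T]$ to a path $x$, the matrices $K(\theta_0)$ converge to some $K$, and the functions $v_k$ converge weakly in $L^2$ to some $v$. The functions $g_k$ then converge uniformly to $Ax$.

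It follows that $\dot x=-Kv$. Also $v(t)\in\mathcal D$ almost everywhere, since $\mathcal D$ is closed and convex. Integrating $h(g_k)=\langle v_k,g_k\rangle$ and taking the limit gives
$$\int_0^T\big(h(Ax)-\langle v,Ax\rangle\big)\,dt=0 .$$
The integrand is nonnegative, so $x$ solves (3). Lemma 2 yields $\|x(t)\|\le M_0$ and $x(T)=0$. Since $t_n/\lambda\to T$, both asserted bounds hold far enough along the subsequence, a contradiction. ∎

*Proof of Proposition 1.* Define
$$\lambda_\ast=\bar\eta/\delta_0,\qquad\lambda_0=\max\{\|x_0\|,\lambda_\ast\},\qquad\lambda_{i+1}=\max\{\lambda_i/2,\lambda_\ast\}.$$
If $e_0\le\delta_0^2$, then $\lambda_0\le e_0/\delta_0\le\delta_0$. We can therefore apply Lemma 3 in consecutive phases, with scale $\lambda_i$ in phase $i$.

Throughout phase $i$, the error is at most $(M_0+1)\lambda_i$, and the phase lasts at most $(T+1)\lambda_i$. The phases with $\lambda_i>\lambda_\ast$ last at most $2(T+1)\lambda_0$ in total. This proves properties 1 and 2 of Definition 1.

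If $\eta_k\to0$, restart the argument at the end of an arbitrarily late phase, replacing $\bar\eta$ by the supremum of the remaining steps. This gives $\limsup_k\|x_k\|=0$. ∎

## Appendix B: Proof of Proposition 2

Identify $\mathbb R^4$ with $\mathbb C^2$, with real inner product $\operatorname{Re}(u^\dagger v)$. A Hermitian matrix then acts as a real symmetric matrix with the same eigenvalues. Write $\operatorname{sgn}y=y/|y|$ for $y\ne0$.

**Lemma 4.** *Let $u,u'\in\mathbb C^2$ be unit vectors with $u^\dagger u'=\sqrt{q(\kappa)}<1$. Some Hermitian matrix with eigenvalues $\kappa^{\pm1/2}$ maps $u$ to $u'$.*

*Proof.* In a suitable orthonormal basis, $u=(1,0)$ and $u'=(c,s)$, where $c=\sqrt{q(\kappa)}$ and $s=\sqrt{1-c^2}$. The matrix
$$\begin{pmatrix}c&s\\s&(1+s^2)/c\end{pmatrix}$$
maps $u$ to $u'$. Its determinant is one and its trace is $2/c=\kappa^{1/2}+\kappa^{-1/2}$. ∎

### B.1 The Instance

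Let $\sigma=\sqrt{q(\kappa_\pi)}$, $\nu=\sqrt{q(\kappa_Q)}$, and $b=\sqrt{1-\sigma^2-\nu^2}$. The hypothesis $\Theta<1$ says that $b>\rho$. Consider the unit vectors
$$w=(1,0),\qquad u=\big(\sigma,\sqrt{1-\sigma^2}\big),\qquad g=\big(\nu,e^{i\varphi}\sqrt{1-\nu^2}\big).$$
They satisfy
$$\xi:=u^\dagger g=\sigma\nu+e^{i\varphi}\sqrt{\sigma^2\nu^2+b^2}.$$
For every sufficiently small $\epsilon>0$, we can choose $\varphi$ so that
$$\xi=-\epsilon-ib_\epsilon,\qquad b_\epsilon=\sqrt{b^2-2\sigma\nu\epsilon-\epsilon^2}\ \ge\ \frac{b+\rho}2 .$$
We fix $\epsilon$ in Section B.3.

By Lemma 4, there are Hermitian matrices $K$ and $A$, with eigenvalues $\kappa_\pi^{\pm1/2}$ and $\kappa_Q^{\pm1/2}$ respectively, such that $Ku=w$ and $Aw=g$. Define
$$\mathcal C=\operatorname{conv}\big(B(0,\rho)\cup\{\zeta u:|\zeta|\le1\}\big),\qquad r(a)=1-\frac{a^\dagger Aa}{\sqrt{\kappa_Q}},\qquad z(\theta)=K^{1/2}\theta .$$
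Then $r\in[0,1]$ on $\mathcal C$, and (A1)–(A3) hold with $a^\star=0$ and $R=1$.

Write $x=-z$ and $y=u^\dagger Ax$. At a feasible $z$, the critic gradient is a positive multiple of $Ax$. On the open cone
$$\mathcal U=\{x:|y|>\rho\|Ax\|\},$$
the unique Frank-Wolfe point is therefore $(\operatorname{sgn}y)u$. This cone is invariant under nonzero complex scalars, and it contains $w$ because $|\xi|>\rho$. For $x\in\mathcal U$ with $\|x\|<\rho$, update (2) reads
$$x^+=x-\eta\big((\operatorname{sgn}y)w+Kx\big).\tag{6}$$

### B.2 Escape from the Optimum

Put $x'=x-(y/\xi)w$. For small $\epsilon'>0$, the nonempty open cone $\mathcal U'=\{x:\|x'\|<\epsilon'|y|\}$ is contained in $\mathcal U$. From (6),
$$y^+=y-\eta\xi\operatorname{sgn}y+O(\eta\|x\|),\qquad(x')^+=x'+O(\eta\|x\|).$$
Take the component of $y^+$ along $\operatorname{sgn}y$, and use $\operatorname{Re}\xi=-\epsilon$. For a sufficiently small $\delta\in(0,\rho)$, every $x\in\mathcal U'$ with $\|x\|<\delta$ then satisfies, for every $\eta>0$,
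$$|y^+|\ge|y|+\frac{\eta\epsilon}2,\qquad\|(x')^+\|\le\|x'\|+\frac{\eta\epsilon\epsilon'}2 .$$
Thus a run remains in $\mathcal U'$ as long as $\|x_k\|<\delta$. If this lasted forever, we would have $|y_k|\ge\epsilon t_k/2\to\infty$, which is impossible. This proves part 1.

### B.3 Runs That Circle Forever

Define $X(\zeta)=-(\zeta I+K)^{-1}w$ and $F(\zeta)=u^\dagger AX(\zeta)$. Suppose that, for some real $\omega$, the number $\zeta=(e^{i\omega\eta}-1)/\eta$ satisfies
$$X(\zeta)\in\mathcal U,\qquad\|X(\zeta)\|<\rho,\qquad\operatorname{Re}F(\zeta)>0,\tag{7}$$
and $\operatorname{Im}F(\zeta)=0$. Then $x_k=e^{i\omega\eta k}X(\zeta)$ has $\operatorname{sgn}y_k=e^{i\omega\eta k}$ and solves (6). It is therefore a run in the interior of $\mathcal C$.

To find such an $\omega$, expand at infinity:
$$X(i\omega)=\frac{iw}{\omega}-\frac{Kw}{\omega^2}+O(\omega^{-3}).$$
The Cayley–Hamilton theorem gives $Kw=K^2u=(2/\sigma)w-u$. Since $u^\dagger Au$ is real, we obtain, uniformly in small $\epsilon$,
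$$\operatorname{Re}F(i\omega)=\frac{b_\epsilon}\omega+O(\omega^{-2}),\qquad\operatorname{Im}F(i\omega)=-\frac\epsilon\omega+\frac{2b_\epsilon}{\sigma\omega^2}+O(\omega^{-3}).$$
Also $\|AX(i\omega)\|=1/\omega+O(\omega^{-2})$. Hence there is $\omega_1$, independent of $\epsilon$, such that for every $\omega\ge\omega_1$, condition (7) holds at $\zeta=i\omega$ and
$$\operatorname{Im}F(i\omega)\ge-\frac\epsilon\omega+\frac\rho{\omega^2}.$$

Now fix $\epsilon<\rho/\omega_1$. Then $\operatorname{Im}F(i\omega_1)>0$, whereas $\operatorname{Im}F(i\omega_2)<0$ for a sufficiently large $\omega_2$. As $\eta\to0$, we have $(e^{i\omega\eta}-1)/\eta\to i\omega$ uniformly on $[\omega_1,\omega_2]$. Thus (7) and the two endpoint signs persist for all sufficiently small $\eta$. The intermediate value theorem supplies the required $\omega$.

Since $|\zeta|\le\omega_2$, the resulting run has $\|x_k\|\ge1/(\omega_2+\|K\|)$. This bound is independent of $\eta$. Decreasing $\delta$ if necessary proves part 2. ∎

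## Appendix C: Proof of Proposition 3

### C.1 The Instance

Because $K$ is not a multiple of the identity, we can choose orthonormal coordinates in which $K_{12}=-\chi<0$. In this appendix, subscripts $1$ and $2$ denote coordinates, and implicit constants depend only on $K$ and $\alpha$.

Let $\mu=\varepsilon/12$, let $\delta>0$ be sufficiently small, and assume $\bar\eta\le\delta^2$. Set
$$\mathcal C=[-1,1]\times[-\delta,\delta],\qquad r(a)=1-\frac{(a_2/\delta+\mu a_1)^2+\mu^2a_1^2}{(1+2\mu)^2}.$$
This reward satisfies part 1. On the long sides, where $|a_2|=\delta$,
$$r(a)\le1-\Big(\frac{1-\mu}{1+2\mu}\Big)^2\le6\mu=\frac\varepsilon2 .$$
It suffices to show that the long-run fraction of time with $|z_2|<\delta$ is at most $\varepsilon/2$.

The Frank-Wolfe vertex is $c=(-\operatorname{sign}\psi_1,\,-\delta\operatorname{sign}\psi_2)$, where
$$\psi_1=a_2/\delta+2\mu a_1,\qquad\psi_2=a_2/\delta+\mu a_1,$$
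and either sign is allowed at zero. In particular, $c=(-1,-\delta)$ whenever $z_2\ge\delta$.

Update (1) becomes
$$z^+=z-\eta Kd,\qquad d=\phi(z)-c,\qquad\phi(z)=\Pi z+\frac{z-\Pi z}{\alpha}.$$
The map $\phi$ acts coordinate-wise, with slopes in $[1,1/\alpha]$. The dynamics is symmetric under $(z,c)\mapsto(-z,-c)$.

Call an iterate a *departure* if $z\in\mathcal C$, $z_1\ge-1/2$, and $c_1=-1$. Every initial point in $\mathcal C$ with $|z_1|\le1/2$ is a departure or the mirror image of one. We show that every departure leads to a mirrored departure, and we estimate the time spent in between.

### C.2 One Half-Cycle

**Step 1: Reaching a long side.** Start from a departure. While $z\in\mathcal C$, $z_1\ge-3/4$, and $c_1=-1$, we have $d_1\in[1/4,2]$ and $|d_2|\le2\delta$. For small $\delta$, the coordinate $z_2$ therefore increases at rate
$$\chi d_1-K_{22}d_2\ge\chi/5,$$
while $z_1$ decreases at rate $O(1)$. Hence $\psi_1$, which is initially nonnegative, strictly increases inside $\mathcal C$, and $c_1$ stays equal to $-1$. Within time $O(\delta)$, the run reaches an iterate with
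$$z_1\in[-3/4,1],\qquad z_2\in[\delta,2\delta].$$

**Step 2: Estimates while the vertex is fixed.** Reset time to zero at this iterate. Consider the phase that ends at the first iterate whose vertex differs from $\bar c=(-1,-\delta)$. Throughout this phase, including its final iterate, write $d=\phi(z)-\bar c$. Initially $d_1\ge1/4$ and $d_2\ge2\delta$.

Each step has the form $d^+=(I-\eta\Lambda K)d$, where $\Lambda$ is diagonal with entries in $[1,1/\alpha]$. Put $\Gamma=\operatorname{tr}(K)/\alpha$. For small $\delta$, we have $1-\eta\Gamma\ge e^{-2\Gamma\eta}$, and entrywise
$$I-\eta\Lambda K\ \ge\ e^{-2\Gamma\eta}\begin{pmatrix}1&0\\\eta\chi&1\end{pmatrix}.$$
Thus $d$ remains nonnegative. For any two iterates of the phase, at times $t$ and $t+\Delta$,
$$d_2(t+\Delta)\ge e^{-2\Gamma\Delta}\big(d_2(t)+\chi\Delta\,d_1(t)\big).\tag{8}$$

We also need an upper bound. Let $\lambda$ be the smallest eigenvalue of $K$, and define
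$$P(z)=\sum_{j=1}^2\int_{\bar c_j}^{z_j}(\phi_j(u)-\bar c_j)\,du .$$
This function is $1$-strongly convex and $1/\alpha$-smooth. Its gradient is $d$ and its minimum is zero, so $\alpha\|d\|^2/2\le P\le\|d\|^2/2$. For small steps,
$$P(z^+)\le P(z)-\tfrac12\eta\lambda\|d\|^2\le(1-\eta\lambda)P(z).$$
Consequently,
$$\|d(t+\Delta)\|\le\alpha^{-1/2}e^{-\lambda\Delta/2}\|d(t)\|.\tag{9}$$

**Step 3: A long stay on the side.** Let $T_\delta=\log(1/\delta)/(2\Gamma)$. For small $\delta$,
$$1+\frac{\chi t}{8\delta}\ge e^{2\Gamma t}\qquad(0\le t\le T_\delta).$$
Indeed, the inequality holds at both endpoints, and its right side is convex. By (8), it follows that $d_2(t)\ge e^{-2\Gamma t}(2\delta+\chi t/4)\ge2\delta$ on this interval. The inequality $d_2\ge2\delta$ is equivalent to $z_2\ge\delta$, which forces the vertex to be $\bar c$. Thus the phase lasts beyond $T_\delta$.

**Step 4: A short release.** By (9), there is a first time $t_\ast>T_\delta$ in the phase at which $d_2<2\delta$. Choose an iterate at a time $t'\in[t_\ast-2,t_\ast-1]$. Applying (8) between $t'$ and $t_\ast$ shows that $\|d(t')\|=O(\delta)$. By (9), for the rest of the phase,
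$$\|d(t)\|=O\big(\delta e^{-\lambda(t-t')/2}\big).$$
Once $d_2\le\delta/2$, we have $a_2/\delta\le-1/2$ and hence $\psi_1<0$. The phase therefore ends within time $O(1)$ after $t_\ast$.

At its final iterate, $0\le d_1=O(\delta)$ and $d_2\ge0$. Hence $z_1\in[-1,-1/2]$ and $z_2\ge-\delta$. Since the vertex has changed, we also have $z_2<\delta$, so $z\in\mathcal C$.

Moreover, $a_1<0$ implies $\psi_2>\psi_1$. If $c_1$ were still $-1$, we would have $\psi_2>\psi_1\ge0$, and the vertex would still be $\bar c$. Thus $c_1=1$, and the final iterate is a mirrored departure.

### C.3 The Average Reward

By symmetry, Steps 1–4 repeat forever. Each repetition lasts at least $T_\delta$ and spends time $O(1)$ in the strip $|z_2|<\delta$. The long-run fraction of time in this strip is therefore $O(1/\log(1/\delta))$, which is at most $\varepsilon/2$ for small $\delta$. Outside the strip the reward is at most $\varepsilon/2$, and inside it the reward is at most one. This proves part 2. ∎
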